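# Classification of acceptance criteria for simulated annealing under arbitrary schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study acceptance criteria that depend only on the difference in cost and may be changed at every step, in any order fixed in advance. Call a criterion monotone if it is nonincreasing and accepts a neutral move with probability at least 1/2. We prove that a family of monotone criteria can be scheduled to end in a global optimum with probability tending to one, on every finite landscape, if and only if mixtures of its members reproduce the low-temperature Metropolis criterion on a logarithmic scale. For integer costs we also characterize the monotone families that converge faster than every power of the number of steps $N$. Finally, we determine the speed limit for all criteria, monotone or not. On integer landscapes of critical depth $d$ the optimal worst-case failure probability is $\exp(-\Theta(N^{1/(d+1)}))$, with constants depending on the landscape.

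## 1 Introduction

Schuur [13] classified the acceptance criteria that depend uniformly on the difference in cost and satisfy detailed balance. Each of them is the Metropolis criterion multiplied by an even function. Detailed balance matters when the chain is kept near equilibrium. Suppose instead that the user of a family of criteria may switch freely between its members, and cares only about the last configuration. Which families can then be made to work? Does the exponential function keep a special role? And does the choice of family affect the speed?

We obtain the following answers.

(i) A monotone family can be made to converge on all landscapes precisely when it can imitate the Metropolis criterion by mixing its members. Otherwise a single landscape defeats all of its schedules.

(ii) On integer landscapes of critical depth $d$, one threshold schedule, depending only on $N$, fails with probability at most $\exp(-cN^{1/(d+1)})$. There is a landscape of critical depth $d$ on which no schedule of difference dependent criteria has a better exponent.

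(iii) For integer costs, whether a monotone family converges superpolynomially is decided by how well it separates a deterioration $a$ from a deterioration $a+1$. Monotonicity and detailed balance together exclude superpolynomial convergence on a three-point landscape, whereas either property alone is compatible with the rate in (ii).

These results concern the final configuration of a chain without memory, not the best configuration visited. They are asymptotic in $N$, and our constants are far too poor for practical use.

Section 2 describes the model and earlier work. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively.

## 2 Annealing with an arbitrary schedule

### 2.1 The model

A *landscape* consists of a set $S$ of $n$ configurations, a symmetric irreducible generation matrix $G$ and a nonconstant cost function $f:S\to\mathbb R$. It is an *integer landscape* if $f$ is integer valued. Distinct $i,j$ are neighbours if $G_{ij}>0$. The set of global minima is $S_{opt}$.

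For $\lambda\ge f(i)$ let $C(i,\lambda)$ be the connected component of $i$ in $\{f\le\lambda\}$. The *depth* of $i\notin S_{opt}$ is the least $h\geq 0$ such that $C(i,f(i)+h)$ contains a configuration cheaper than $i$. The largest depth is the *critical depth* $d$. We call $i$ *$h$-stable* if it is optimal or has depth greater than $h$. Thus the $d$-stable configurations are the optimal ones.

A *criterion* is a function $D:\mathbb R\to[0,1]$. It defines the transition probabilities

$$P_{ij}=G_{ij}\,D(f(j)-f(i))\qquad(i\ne j),\tag{2.1}$$

the remaining mass being put on the diagonal. A *schedule* is a sequence $D_1,\dots,D_N$ of criteria, where $D_t$ governs the step from $X_{t-1}$ to $X_t$. Its *failure probability* is $\max_i \mathbb P(X_N\notin S_{opt}\mid X_0=i)$.

For a nonempty family $\mathcal F$ of criteria, $e_N(\mathcal F)$ denotes the infimum of the failure probability over all schedules of length $N$ taken from $\mathcal F$. Here the schedule may depend on the landscape and on $N$.

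### 2.2 Families of criteria

A criterion is *monotone* if it is nonincreasing and $D(0)\ge\frac12$. A family is monotone if all its members are. Examples are the Metropolis criteria $\min(1,e^{-x/c})$, the Barker criteria $1/(1+e^{x/c})$, the threshold criteria $\mathbf 1_{\{x\le\tau\}}$ with $\tau\ge0$ [5], and the criteria of Tsallis and Stariolo [16]. The criteria classified in [13, Theorem 4.1] are

$$D(x)=E(x)\min(1,e^{-x/\gamma}),\qquad \gamma>0,\quad 0<E(x)=E(-x)\le1.\tag{2.2}$$

For the Metropolis criterion with decreasing temperature, Hajek [10] gave the exact condition for convergence. Catoni [3] showed that, when $d>0$, the best failure probability of such schedules decays like a power of $N$. Trouvé [15] and Cot and Catoni [4] extended this to general rare transitions; see [9] for a recent account. Sufficient conditions for general acceptance probabilities appear in [2]. The usefulness of non-monotone schedules was observed in [11, 12].

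The closest earlier results concern mixtures. Althöfer and Koschnick [1] derived convergence of threshold accepting from the fact that the Metropolis criterion is a mixture of thresholds. Franz, Hoffmann and Salamon [7] used affinity in each $D_t$ to show that threshold schedules are optimal among monotone rules accepting all improvements. We use both ideas. Theorem 3.1 shows that the mixing device of [1] is, asymptotically, also necessary for an arbitrary monotone family. Theorem 4.1 supplies the optimal rate, which the argument of [7] does not give.

Nested repetitions like those of Section 4 are familiar from probabilistic automata [6], and growth rates $N^{1/k}$ from tropical automata [14]. No result of these two papers is used.

## 3 Convergence

In this section $\mathcal F$ is monotone. Let $A\ge2$ be an integer and $0<\eta<1$. We say that $\mathcal F$ *has $(A,\eta)$-tangents* if there are $s\ge1/\eta$ and $D_1,\dots,D_A\in\mathcal F$ such that

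$$D_a(x)\le D_a(a)\,e^{-s(x-a-\eta)}\qquad(a=1,\dots,A;\ x=0,\dots,A).\tag{3.1}$$

In words, $-\log D_a$ has an approximate supporting line at $a$, with the same slope for all $a$.

The first lemma says that, without tangents, a certain climb can always be outdone by a higher one.

**Lemma 3.1** *Suppose $\mathcal F$ has no $(A,\eta)$-tangents. Then there are positive integers $a_1,\dots,a_K$ and $c_0>0$ with the following property. For all $E_1,\dots,E_K\in\mathcal F$ there are integers $b_j\ge0$ with $b_1=b_K=1$ and*

$$\sum_j b_j=1+\sum_j a_j,\qquad \prod_jE_j(b_j)\ge c_0\prod_jE_j(a_j).\tag{3.2}$$

**Proof** Put $r=\lceil A/\eta\rceil$. Let $(a_j)$ consist of a 1, then $A^2(2Ar+1)$ groups $(1,2,\dots,A)$, then a final 1. We may assume that all $E_j(a_j)$ are positive. We obtain $(b_j)$ by modifying entries inside the groups. It suffices to increase the sum by at least 1, since by monotonicity any excess can be removed without decreasing the product.

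Write $g_j=-\log E_j$ and, with $x$ ranging over integers, put

$$s_j^+=\min_{a_j<x\le A}\frac{g_j(x)-g_j(a_j)}{x-a_j-\eta},\qquad s_j^-=\max_{0\le x<a_j}\frac{g_j(a_j)-g_j(x)}{a_j-x+\eta},$$

where an empty minimum is $\infty$. The criterion $E_j$ satisfies (3.1) at $a=a_j$ exactly when $s_j^-\le s\le s_j^+$.

For each group let $\sigma\ge0$ be its least value of $s_j^+$. As there are no tangents, either $\sigma<1/\eta$, or $\sigma<s_j^-$ for some $j$ in the group. In both cases some entry of the group can be raised by some $p\in\{1,\dots,A\}$, multiplying the product by $e^{-\sigma(p-\eta)}$. If $\sigma<1/\eta$ for some group, this proves (3.2) with $c_0=e^{-A/\eta}$.

Otherwise every group also has an entry that can be lowered by some $q\in\{1,\dots,A\}$, multiplying the product by at least $e^{\sigma(q+\eta)}$. By the pigeonhole principle, some pair $(p,q)$ is shared by at least $r(p+q)+1$ groups. Take exactly that many. Raise in the $rq+1$ groups with the smallest $\sigma$ and lower in the other $rp$.

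The sum increases by $p$. If $\sigma_*$ separates the two sets of values of $\sigma$, the product is multiplied by at least

$$\exp\big(-\sigma_*[(rq+1)(p-\eta)-rp(q+\eta)]\big)\ge\exp\big(\sigma_*(\eta r-p)\big)\ge1.\qquad\square$$

**Lemma 3.2** *If $\mathcal F$ has no $(A,\eta)$-tangents, there is an integer landscape on which $\inf_N e_N(\mathcal F)>0$.*

**Proof** Take $(a_j)$ from Lemma 3.1 and put $H=1+\sum_j a_j$. The landscape consists of

- a complete graph on $o=v_0,v_1,\dots,v_H$, with $f(v_h)=h$;
- a path $z=u_0,u_1,\dots,u_K=v_H$, with $f(u_j)=1+a_1+\dots+a_j$.

The only optimum is $o$. Put $G=\frac14$ on the edges of the path, $G=\gamma$ on the edges of the complete graph, and the remaining mass on the diagonal.

A step down the path has probability at least $\frac18$. Hence there are $C$ and $\theta<1$, depending only on $K$, such that under any schedule the chain remains in $\{u_1,\dots,u_{K-1}\}$ for $l$ steps with probability at most $C\theta^l$. Choose $\gamma>0$ with $H\gamma\le\frac14$ and $\theta':=1-H\gamma>\theta$. All holding probabilities are then at least $\frac12$. The constants below do not depend on the schedule.

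Extend a given schedule to an infinite one from $\mathcal F$, and start at $z$. Put $p_t=\mathbb P(X_t=z)$ and $q_t=\mathbb P(X_t=o)$. From anywhere the chain can descend to $z$ or $o$ within $K$ steps and wait there. So $\{z,o\}$ is visited infinitely often, and

$$p_t+q_t\ge c_1:=(\gamma/2)^K\qquad(t\ge0).\tag{3.3}$$

Let $Y_t$ be the first element of $\{z,o\}$ visited at or after time $t$. Define

$$\alpha_t=\mathbb P(Y_{t+1}=o\mid X_t=z),\qquad\beta_t=\mathbb P(Y_{t+1}=z\mid X_t=o).$$

We claim that $\beta_t\ge c_2\alpha_t$ for a constant $0<c_2\le1$. An excursion from $z$ to $o$ first reaches $u_1,\dots,u_K$ at times $t+1=t_1<\dots<t_K$. Summing over these times gives

$$\alpha_t\le C'\sum_{(t_j)}\theta^{t_K-t_1}\prod_jD_{t_j}(a_j)\le C''\sup_{(t_j)}\ (\theta')^{t_K-t_1}\prod_jD_{t_j}(a_j),\tag{3.4}$$

because $\sum_{(t_j)}(\theta/\theta')^{t_K-t_1}$ is finite.

Given $(t_j)$, apply Lemma 3.1 to $E_j=D_{t_j}$. Starting from $o$, the chain can climb by $b_j$ inside the complete graph at time $t_j$, and wait at all other times. It leaves $o$ at time $t_1$ and arrives at $v_H$ at time $t_K$. It can then descend the path to $z$. Therefore

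$$\beta_t\ge(\gamma/8)^K(\theta')^{t_K-t_1}c_0\prod_jD_{t_j}(a_j).$$

Together with (3.4) this proves the claim.

Now put $y_t=\mathbb P(Y_t=z)$. Then $y_0=1$, $p_t\le y_t$ and

$$y_{t+1}-y_t=q_t\beta_t-p_t\alpha_t.$$

If $y_t\le c_1c_2/2$, then $q_t\ge c_1/2$ by (3.3), and so $y_{t+1}\ge y_t$. In any case $y_{t+1}\ge\frac34y_t$, since $\alpha_t\le\frac14$. Hence $\mathbb P(X_N\ne o)\ge y_N\ge c_1c_2/4$ for every $N$. $\square$

We can now identify the convergent families.

**Theorem 3.1** *Let $\mathcal F$ be monotone, and let $\mathbb K$ be $\mathbb Z$ or $\mathbb R$. The following are equivalent.*

*(i) On every landscape with costs in $\mathbb K$ we have $e_N(\mathcal F)\to0$.*

*(ii) On every landscape with costs in $\mathbb K$ we have $\inf_Ne_N(\mathcal F)=0$.*

*(iii) There are convex combinations $\bar D_k$ of members of $\mathcal F$, and positive numbers $c_k\to0$, such that*

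$$\lim_{k\to\infty}-c_k\log\bar D_k(x)=x\qquad\text{for all positive }x\in\mathbb K.\tag{3.5}$$

*For $\mathbb K=\mathbb Z$ they are also equivalent to:*

*(iv) $\inf_{D\in\mathcal F}D(1)=0$, and $\mathcal F$ has $(A,\eta)$-tangents for all $A$ and $\eta$.*

**Proof** Clearly (i) implies (ii).

Suppose (ii) holds with $\mathbb K=\mathbb Z$. Lemma 3.2 gives the tangents. On the two-point landscape with costs $0,1$ and $G_{ij}=\frac12$, the last step shows that $e_N\ge\frac12\inf D(1)$. Thus (iv) holds.

Assume (iv). Take $s$ and $D_a$ as in (3.1), and choose $D_0\in\mathcal F$ with $D_0(1)\le\frac12e^{-sA}$. Put

$$w_a=\frac{e^{-s(a+\eta)}}{2A\,D_a(a)},\qquad\bar D=\sum_{a=1}^Aw_aD_a+\Big(1-\sum_{a=1}^Aw_a\Big)D_0.$$

The case $x=0$ of (3.1) shows that $D_a(a)>0$ and $w_a\le1/A$. So $\bar D$ is a convex combination. By (3.1), and by keeping only the term $a=x$ for the lower bound,

$$\frac{e^{-s(x+\eta)}}{2A}\le\bar D(x)\le e^{-sx}\qquad(x=1,\dots,A).\tag{3.6}$$

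Taking $A=k$, $\eta=1/k$ and $c_k=1/s$ gives (iii) for $\mathbb K=\mathbb Z$.

If (ii) holds with $\mathbb K=\mathbb R$, then each rescaled family $\{x\mapsto D(x/k):D\in\mathcal F\}$ satisfies (ii) for $\mathbb Z$. Apply (3.6) to it with $A=k^2$, $\eta=k^{-2}$, and put $c_k=1/(sk)$. This gives (3.5) uniformly on the grids $\{1/k,2/k,\dots,k\}$. Monotonicity extends it to all $x>0$.

Finally assume (iii), and fix a landscape. For large $k$ the homogeneous chain with criterion $\bar D_k$ is irreducible and aperiodic. By the tree formula [8, Ch. 6, Lemma 3.1], its stationary probability $\pi_k(i)$ is proportional to the sum, over spanning trees directed towards $i$, of the product of the transition probabilities on the tree.

For a spanning tree $T$ directed towards $i$, the positive cost differences along its edges add up to

$$f(i)+\sum_{\{j,l\}\in T}\max(f(j),f(l))-\sum_{j\in S}f(j).$$

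Only the first term depends on the root. Since $\bar D_k\ge\frac12$ on $(-\infty,0]$, it follows from (3.5) that $\pi_k(S\setminus S_{opt})\to0$.

Now draw $D_1,\dots,D_N$ independently according to the weights of $\bar D_k$. The expected product of the transition matrices is the $N$th power of the matrix of $\bar D_k$. Summing over initial configurations and choosing a realization that is no worse than average, we get

$$\limsup_Ne_N(\mathcal F)\le n\,\pi_k(S\setminus S_{opt}).$$

Letting $k\to\infty$ proves (i). $\square$

This gives a characterization of the Metropolis criterion in which detailed balance plays no part.

**Corollary 3.1** *Let $\mathcal F$ be monotone, with every member positive and log-convex on $[0,\infty)$. Then $e_N(\mathcal F)\to0$ on all integer landscapes if and only if (3.5) holds for $\mathbb K=\mathbb Z$ with $\bar D_k$ belonging to $\mathcal F$ itself.*

**Proof** Sufficiency is contained in the theorem. For necessity take $D_1$ from (3.1), with $A=k$ and $\eta=1/k$. The function $g=-\log D_1$ is concave and $0\le g(0)\le\log2$. The cases $x=0$ and $x=2$ of (3.1) give

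$$s(1-\eta)\le g(2)-g(1)\le g(1)-g(0)\le s(1+\eta).$$

By (3.1) and concavity, $s(x-2\eta)\le g(x)\le\log2+s(1+\eta)x$ for $x=1,\dots,k$. Take $c_k=1/s$. $\square$

## 4 The optimal rate

### 4.1 Nested schedules

Fix an integer landscape. Let $K_0,K_1,\dots$ be transition matrices that move only between neighbours. For the indices $a$ in use, suppose there is $0<g\le1$ such that, for all neighbours $i,j$,

$$K_a(i,j)=0\ \text{ if }f(j)-f(i)>a,\qquad K_a(i,j)\ge g\ \text{ if }(f(j)-f(i))^+=a.\tag{4.1}$$

The threshold criteria $\mathbf 1_{\{x\le a\}}$ have this property.

We describe schedules by words in letters $\mathsf k_a$ and $\mathsf r_b$, with $a,b\ge0$. The letter $\mathsf k_a$ is one step of $K_a$. The letter $\mathsf r_b$ stands for a subroutine, defined below, whose task is to reach a $b$-stable configuration.

Words receive *types* $(a,h)$, with integers $0\le a\le h$, by the following rules. The intention is that $a$ bounds the final increase in cost and $h$ bounds all intermediate increases.

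(T1) The empty word has type $(0,0)$, the letter $\mathsf k_a$ has type $(a,a)$, and $\mathsf r_b$ has type $(0,b)$.

(T2) A word of type $(a,h)$ also has each type $(a',h')$ with $a'\ge a$ and $h'\ge h$.

(T3) If $w$ and $w'$ have types $(a,h)$ and $(a',h')$, then $ww'$ has type $(a+a',\max(h,a+h'))$.

(T4) A word of type $(h,h)$ that ends in $\mathsf r_b$, with $b<h$, has type $(h-b-1,h)$.

A word is *$h$-admissible* if it has type $(0,h)$ and does not contain $\mathsf r_h$. Such words use only the $2h+1$ letters $\mathsf k_0,\dots,\mathsf k_h,\mathsf r_0,\dots,\mathsf r_{h-1}$, and they are closed under concatenation.

Given integers $M_0,M_1,\ldots\ge2$, let $\mathsf r_h$ stand for the $h$-admissible word

$$R_h=\Big(\prod_w w^{\lfloor M_h(8h+4)^{-|w|}\rfloor}\Big)\,\mathsf r_{h-1}.\tag{4.2}$$

The product runs over the nonempty $h$-admissible words in a fixed order, and the last letter is omitted when $h=0$. Since $\sum_l l4^{-l}=\frac49$, the word $R_h$ has at most $M_h$ letters. Fully expanded, $\mathsf r_h$ therefore takes at most $M_0M_1\cdots M_h$ steps. The construction does not refer to the landscape.

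A *run* of a word is a trajectory of positive probability under its expansion. A run is *regular* if every occurrence of a letter $\mathsf r_b$, at any level of the expansion, ends in a $b$-stable configuration. Let $\varepsilon_b$ be the largest probability, over initial configurations, that the run of $\mathsf r_b$ is not regular.

**Lemma 4.1** *A regular run of a word of type $(a,h)$, started at $i$, stays in $C(i,f(i)+h)$ and ends at cost at most $f(i)+a$.*

**Proof** We use induction on the largest index of a letter $\mathsf r_b$ in the word, and then on the derivation of the type. For $\mathsf k_a$ use (4.1). For $\mathsf r_b$ apply the induction hypothesis to $R_b$. Rules (T2) and (T3) clearly preserve the assertion.

For (T4), let the run end at the $b$-stable configuration $j\in C(i,f(i)+h)$. If $f(j)\ge f(i)+h-b$, then $i$ is cheaper than $j$ and belongs to $C(j,f(j)+b)$. This contradicts stability. As costs are integers, $f(j)\le f(i)+h-b-1$. $\square$

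In particular, a regular run of an $h$-admissible word from an $h$-stable configuration ends at the same cost and in the same component. It therefore ends in an $h$-stable configuration.

Put $\kappa=g/(2n)$. A letter *leads* $i$ to $j$ if, with probability at least $\kappa$, its run from $i$ is regular and ends at $j$. A word leads $i$ to $j$ if its letters do so successively through some intermediate configurations.

**Lemma 4.2** *Suppose $\varepsilon_b\le\frac12$ for all $b<h$. Then there is a nonempty $h$-admissible word of length at most $(2n)^{h+3}$ that leads every configuration to an $h$-stable one.*

**Proof** By assumption, each letter available to $h$-admissible words leads every configuration somewhere. We first prove the following by induction on $h$.

*Claim.* Suppose no $h$-admissible word of length at most $(2n)^{h+1}$ leads $i$ to a cheaper configuration. Then every $v\in C(i,f(i)+h)$ has $f(v)\ge f(i)$. Moreover, $i$ is led to $v$ by a word of type $(f(v)-f(i),h)$ that avoids $\mathsf r_h$ and has length at most $(2n)^{h+1}$.

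Put $\lambda=f(i)+h$. We proceed along a shortest path from $i$ in $C(i,\lambda)$, starting with the empty word. Each edge will add at most $1+h+(2n)^h\le2(2n)^h$ letters, so all words below respect the length bound.

Let $w$ be the word for $u$, and let $v$ be the next vertex. With $a=(f(v)-f(u))^+$, the word $w_1=w\mathsf k_a$ leads $i$ to $v$ and has type $(h,h)$. If $f(v)=\lambda$, we are done. Suppose $f(v)<\lambda$. Then $h\ge1$, since otherwise $w_1$ would contradict the hypothesis. Put

$$C'=C(v,\lambda-1),\qquad\mu=\min_{C'}f,\qquad q=\lambda-1-\max(\mu,f(i)).$$

Thus $0\le q<h$. By repeated use of (T3) and (T4), the word $w_2=w_1\mathsf r_0\mathsf r_1\cdots\mathsf r_q$ has type $(h-q-1,h)$.

Let $v_0=v$, and let $\mathsf r_b$ lead $v_b$ to $v_{b+1}$. We assert that

$$v_b\in C',\qquad f(v_b)\le\max(\mu,\lambda-1-b)\qquad(0\le b\le q+1).\tag{4.3}$$

This holds for $b=0$. If it holds for some $b\le q$, then $f(v_b)+b\le\lambda-1$. Lemma 4.1 gives $v_{b+1}\in C'$ and $f(v_{b+1})\le\lambda-1-b$. In case of equality, the $b$-stability of $v_{b+1}$ forces $f(v_{b+1})=\mu$. This proves (4.3).

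Put $z=v_{q+1}$. If $\mu<f(i)$, then $q=h-1$, so $w_2$ is $h$-admissible, and $f(z)<f(i)$ by (4.3). This contradicts the hypothesis. Hence $\mu\ge f(i)$, we have $f(z)=\mu$, and $w_2$ has type $(\mu-f(i),h)$.

Now $C(z,f(z)+q)=C'$, so $z$ is $q$-stable. By Lemma 4.1 it satisfies the hypothesis of the Claim for $q$. Thus a word $w_3$ of type $(f(v)-\mu,q)$ and length at most $(2n)^h$ leads $z$ to $v$. The word $w_2w_3$ is the required word for $v$, and the Claim follows.

By the Claim, a configuration that is not $h$-stable is led to a cheaper one by an $h$-admissible word of length at most $(2n)^{h+1}$. At most $n$ such words lead it to an $h$-stable configuration.

Finally, start with the word $\mathsf k_0$ and treat the $n$ initial configurations in turn. For each, choose a configuration to which the present word leads it, and append a word leading that configuration to an $h$-stable one. The configurations treated earlier are still led to $h$-stable ones, by the remark after Lemma 4.1. The total length is at most $1+n^2(2n)^{h+1}\le(2n)^{h+3}$. $\square$

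**Lemma 4.3** *Let $M_*$ be the least $M_b$ over those $b\le h$ that are zero or occur as a depth. Put $L=(2n)^{h+3}$ and $\theta=\big(g/(16n(h+1))\big)^L$. Then*

$$\varepsilon_h\le3e^{-\theta M_*}\prod_{b=1}^h(M_b+1).\tag{4.4}$$

**Proof** Put $B_b=3e^{-\theta M_*}\prod_{l=1}^b(M_l+1)$ and $B_{-1}=0$. We show $\varepsilon_b\le B_b$ for $b\le h$ by induction. We may assume $B_{b-1}\le\frac12$, since otherwise $B_b>1$.

The probability that some letter of $R_b$ has an irregular run is at most $M_bB_{b-1}$. If $b\geq1$ is not a depth, nothing else can go wrong: $R_b$ ends in $\mathsf r_{b-1}$, and $(b-1)$-stability then implies $b$-stability.

Otherwise $R_b$ contains at least $M_*(8h+8)^{-L}-1$ copies of the word from Lemma 4.2. Given the past, each copy ends in a $b$-stable configuration with probability at least $\kappa^L$. So all of them fail with probability at most $3e^{-\theta M_*}$. If one succeeds and all letters run regularly, then $R_b$ ends in a $b$-stable configuration. Hence $\varepsilon_b\le M_bB_{b-1}+3e^{-\theta M_*}\le B_b$. $\square$

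### 4.2 A landscape on which nesting is unavoidable

The *comb* $\mathcal C_d$ has a spine $s_0,\dots,s_{d+1}$, which is a path with $f(s_j)=j$. For each $k=1,\dots,d$ it has a tooth. This is a path of $k$ new vertices with costs $1,\dots,k$, whose highest vertex is joined to $s_{k+1}$. Write $z_k$ for the lowest vertex of tooth $k$, and $z_0=s_0$.

Put $G=\frac16$ on every edge and the remaining mass, which is at least $\frac12$, on the diagonal. The local minima are $z_0,\dots,z_d$. The optimum is $z_0$, and $z_k$ has depth $k$ for $k\ge1$. The depths that occur are exactly $0,1,\dots,d$.

**Lemma 4.4** *On $\mathcal C_d$, for large $N$, every schedule of $N$ criteria fails with probability at least $\exp(-C_dN^{1/(d+1)})$.*

**Proof** For $d=0$ the chain stays at $s_1$ with probability at least $(5/6)^N$. Let $d\ge1$ and start at $z_d$.

The probability of missing $z_0$ is affine in each of the numbers $D_t(1)$ and $D_t(-1)$. We may therefore assume that they all lie in $\{0,1\}$. Delete the steps at which both vanish. Call a remaining step *hot* if $D_t(1)=1$ and *cold* otherwise. Put $m=\lceil N^{1/(d+1)}\rceil$ and append $m$ cold steps. This cannot increase the probability of missing $z_0$.

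Divide the schedule into *blocks*. A block begins with the first hot step not yet used, and ends as soon as $m$ consecutive cold steps have occurred. Its *size* is its number of hot steps. Cold steps outside the blocks do not move a local minimum. There are at most $(N+m)/(m+1)\le m^d$ blocks.

A block of size $k$ lasts at most $k(m+1)$ steps. Any possible trajectory of at most $(d+1)(m+1)$ steps has probability at least

$$\pi:=6^{-(d+1)(m+1)}.$$

A block ends outside the local minima with probability at most $\zeta=\mathbb P(\mathrm{Bin}(m,\frac16)\le d)$. For large $N$ we have $m^d\zeta\le\frac12$ and $m>d$. We record three facts, for $1\le k\le d$.

(a) Started in $\{z_0,\dots,z_k\}$, a sequence of blocks of sizes at most $k$ ends in that set with probability at least $\frac12$. Indeed, such a block cannot climb from this set above cost $k+1$, so it cannot enter a longer tooth.

(b) Started at $z_k$, a sequence of blocks of sizes at most $k$, of which at most $m$ have size $k$, ends at $z_k$ with probability at least $2^{-km}/2\ge\pi$. Indeed, the chain can wait at $z_k$ during the blocks of size $k$, and smaller blocks cannot take it out of the tooth.

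(c) A block of size $k$ takes each of $z_0,\dots,z_k$ to $z_{k-1}$, and each of $z_1,\dots,z_k$ to $z_k$, with probability at least $\pi$. For this the chain climbs at the hot steps, reaching $s_k$ from $z_0$ and $s_{k+1}$ from the others. It descends during the last $m$ steps and waits at all other times.

We claim that at most $m^k$ blocks of sizes at most $k$, started at $z_k$, end in $\{z_1,\dots,z_k\}$ with probability at least $\pi^{4k}$. If at most $m$ blocks have size $k$, use (b). This covers $k=1$.

Otherwise, each of the last $m$ blocks of size $k$ is followed by a maximal, possibly empty, string of smaller blocks. One of these strings has at most $m^{k-1}$ blocks. By (a) and (c), the chain is at $z_{k-1}$ at the start of this string with probability at least $\pi^2$. By induction, it then ends the string in $\{z_1,\dots,z_{k-1}\}$ with probability at least $\pi^{4(k-1)}$.

If this was the last string, we are done. If not, the next block takes the chain to $z_k$ by (c), and the remaining blocks end at $z_k$ by (b). These two events cost a further factor $\pi^2$, which proves the claim.

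If all blocks have size at most $d$, apply the claim with $k=d$. Otherwise consider the last block of size greater than $d$. From any configuration, its last $d+1$ hot steps allow a climb to $s_{d+1}$, followed by a descent to $z_d$. This has probability at least $\pi$. Now apply the claim to the subsequent blocks. In both cases the failure probability is at least $\pi^{4d+1}$. $\square$

**Theorem 4.1** *In each of the following statements $N$ is sufficiently large, and $c>0$ may depend on the landscape.*

*(a) There is a threshold schedule of length $N$, depending on $N$ only, that fails with probability at most $\exp(-cN^{1/(d+1)})$ on every integer landscape of critical depth $d$.*

*(b) On every landscape with real costs and exactly $k$ distinct depths, some threshold schedule adapted to the landscape fails with probability at most $\exp(-cN^{1/k})$.*

*(c) Both exponents are optimal in the worst case. On $\mathcal C_d$, where $k=d+1$, no schedule of criteria has a larger exponent, even if the criteria are non-monotone and adapted to $\mathcal C_d$.*

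**Proof** (a) For each $h$ with $M^{(h)}=\lfloor\frac12N^{1/(h+1)}\rfloor\ge2$, expand $\mathsf r_h$ with $M_0=\dots=M_h=M^{(h)}$. This takes at most $2^{-h-1}N$ steps. Concatenate these schedules in decreasing order of $h$, and pad at the beginning to length $N$.

Suppose the runs with $h\le d$ are all regular. Then the run with $h=d$ ends in $S_{opt}$, and by Lemma 4.1 so do the later ones. The bound follows by summing (4.4) over $h\le d$.

(b) First let the costs be integers. Note that $0$ is always a depth. Take $M_b=\lfloor(2^{-d}N)^{1/k}\rfloor$ if $b$ is a depth and $M_b=2$ otherwise. Then $\mathsf r_d$ takes at most $N$ steps, and (4.4) gives the bound.

For real $f$, consider the cost functions whose differences $f'(j)-f'(i)$ are ordered exactly as those of $f$, ties included. They form a nonempty cone defined by linear equations and strict inequalities with integer coefficients. The cone therefore contains an integer point $f'$. This $f'$ has the same optima and the same number of distinct depths as $f$. Each threshold for $f'$ accepts the same moves as some threshold for $f$, so the integer case applies.

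(c) This is Lemma 4.4. $\square$

Consider integer landscapes on which neighbours differ in cost by at most 1. There every integer threshold criterion is a limit of Metropolis criteria, at temperature $0$ or $\infty$. Thus (a) also shows that the restriction to decreasing temperatures cannot be removed from the polynomial lower bound of [3].

## 5 The speed of a given family

Let $\mathcal F$ be monotone. For integers $a\ge0$ define its *leak*

$$\ell_a(\epsilon)=\inf\{D(a+1):D\in\mathcal F,\ D(a)\ge\epsilon\},\tag{5.1}$$

with $\inf\emptyset=1$. It is nondecreasing in $\epsilon$.

**Theorem 5.1** *Let $\mathcal F$ be monotone.*

*(a) For every integer landscape of critical depth $d$ there is $c>0$ such that, for large $N$,*

$$e_N(\mathcal F)\le\exp(-N^c)+N\max_{0\le a\le d}\ell_a(N^{-c}).$$

*(b) For every integer $a\ge0$ there is a three-point integer landscape of critical depth $a$ on which, for all $N$,*

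$$e_N(\mathcal F)\ge\tfrac1{16}\,\ell_a(1/N).$$

**Proof** (a) Put $L=(2n)^{d+3}$, $c=1/(3(d+1)L)$ and $\epsilon=N^{-c}$. For $a\le d$ choose $D_a\in\mathcal F$ with $D_a(a)\ge\epsilon$ and with $D_a(a+1)$ arbitrarily close to $\ell_a(\epsilon)$. If no such criterion exists, the bound is trivial.

The truncated criteria $D_a(x)\mathbf 1_{\{x\le a\}}$ satisfy (4.1) with $g$ a constant multiple of $\epsilon$. Run $\mathsf r_d$ with all $M_b=\lfloor N^{1/(d+1)}\rfloor$, padding at the beginning. In (4.4), $\theta M_*$ is at least a constant times $N^{2/(3(d+1))}$. So the failure probability is at most $\exp(-N^c)$ for large $N$.

Removing the truncation changes each step with probability at most $\max_aD_a(a+1)$. This gives the second term.

(b) Take the path $u,v,o$ with costs $1,a+1,0$ and $G=\frac14$ on both edges. Start at $u$. If $D_t(a)<1/N$ for all $t$, the chain never leaves $u$ with probability at least $\frac34$.

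Otherwise let $t$ be the last time with $D_t(a)\ge1/N$. Whatever $X_{t-1}$ is, we have $X_t\ne o$ with probability at least $\ell_a(1/N)/4$. Given that the chain leaves $v$, it goes to $u$ with probability at least $\frac13$. Once it is at $u$ at or after time $t$, it stays there until time $N$ with probability at least $\frac34$. Multiplying these bounds gives (b). $\square$

The two bounds immediately classify the fast families.

**Corollary 5.1** *Let $\mathcal F$ be monotone.*

*(a) The sequence $e_N(\mathcal F)$ decays faster than every power of $N$ on every integer landscape if and only if each $\ell_a(\epsilon)$ decays faster than every power of $\epsilon$ as $\epsilon\downarrow0$.*

*(b) Every integer landscape admits $c>0$ with $e_N(\mathcal F)\le\exp(-N^c)$ for large $N$ if and only if every $a$ admits $c>0$ with $\ell_a(\epsilon)\le\exp(-\epsilon^{-c})$ for small $\epsilon$.*

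As an illustration, consider the families given by $D(x)=\psi(x^+/c)$, $c>0$, where $\psi(0)=1$. If $\psi$ is continuous, positive and strictly decreasing to zero, then $\ell_0=0$ and $\ell_a(\psi(u))=\psi((1+1/a)u)$ for $a\geq1$. So condition (a) says that $-\log\psi$ is rapidly varying:

$$\frac{\log\psi(\lambda u)}{\log\psi(u)}\to\infty\qquad(u\to\infty)\quad\text{for every }\lambda>1.$$

On integer landscapes we obtain four kinds of behaviour.

| $\psi(u)$ | Best possible behaviour |
|---|---|
| $(1+u)^{-p}$ with $p>0$, or $e^{-u^p}$ with $0<p<1$ | no convergence on some landscape |
| $e^{-u^p}$ with $p\ge1$ | convergence on all landscapes, at best polynomial on some |
| $\exp(1-e^u)$ | superpolynomial on all landscapes, not stretched exponential on some |
| $(1-u)_+^p$ with $p>0$ | the optimal rate of Theorem 4.1(a) |

The first row follows from Corollary 3.1. In the second row, $(x/c)^p$ is convex in $x$ and can be given any positive slope at $a$ by the choice of $c$, so Theorem 3.1(iv) holds. The statements on speed in the second and third rows follow from Theorem 5.1. In the last row, $c=a+1$ gives matrices satisfying (4.1).

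We close by returning to Schuur's class.

**Corollary 5.2** *(a) On one three-point integer landscape, every schedule of monotone criteria of the form (2.2) fails with probability at least $1/(32N^2)$. This includes Metropolis and Barker criteria with arbitrary reheating.*

*(b) The bound of Theorem 4.1(a) is attained by a schedule of criteria of the form (2.2), not all of them monotone.*

**Proof** (a) Monotonicity gives $E(2)=D(-2)\ge\frac12$. Hence $D(2)\ge\frac12e^{-2/\gamma}\ge\frac12D(1)^2$. So $\ell_1(\epsilon)\ge\epsilon^2/2$, and Theorem 5.1(b) applies.

(b) For $a\ge1$ the criterion $\mathbf 1_{\{|x|\le a\}}$ satisfies (4.1), so it may replace the threshold $a$ in the proof of Theorem 4.1(a). Approximate it by (2.2) with

$$\gamma=e^N,\qquad E(x)=e^{-N}+(1-e^{-N})\mathbf 1_{\{|x|\le a\}}.$$

Approximate the threshold $0$ by (2.2) with $\gamma=e^{-N}$ and $E=1$. On a fixed integer landscape these replacements change the failure probability by $O(Ne^{-N})$. $\square$

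Thus the even factor $E$ in (2.2), which has no effect on the stationary distribution, can change the best attainable convergence from polynomial to stretched exponential.
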